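# A SHORT PROOF OF THE NUMERICAL STABILITY OF THE CHEBYSHEV METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof, with smaller constants, of Woźniakowski's theorem on the numerical stability of the Chebyshev method for $Ax+g=0$, $A=A^*>0$. Let the method use an interval $[a,b]$ with $0<a\le b$ and $\|A\|\le b$, and put $\kappa=b/\min(a,\lambda_{\min})$. Assume floating point arithmetic of relative precision $\zeta$ without underflow or overflow, and a backward stable evaluation of the residuals. If $\kappa\zeta$ is below an explicit threshold, the limiting error is at most of order $\kappa\zeta\|\alpha\|$, where $\alpha$ is the solution. The proof uses no Chebyshev polynomials. It replaces the coefficients by their limits and exhibits a norm which the resulting iteration contracts at every step.

## 1. INTRODUCTION

An iteration for $Ax+g=0$ is called numerically stable if its computed iterates eventually lie within a distance of order $\zeta\|A\|\,\|A^{-1}\|\,\|\alpha\|$ of the solution $\alpha$. Woźniakowski (1975, Theorem 5.1) obtained this property for the Chebyshev method from the estimate

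$$(1.1)\qquad \limsup_k\|x_k-\alpha\|\le\frac{4(1+4K_1)\,\kappa\zeta\,\|\alpha\|}{1-4(59+4K_1+4K_2)\,\kappa\zeta},\qquad \kappa=\frac{b}{\min(a,\lambda_{\min})},$$

valid for small $\zeta$. Here $A=A^*>0$, the method uses the interval $[a,b]$ with $a>0$ and $b\ge\|A\|$, and $K_1,K_2$ measure the errors in the residuals. The parameter $a$ may exceed the smallest eigenvalue $\lambda_{\min}$.

His proof solves the perturbed recurrence, whose coefficients vary with $k$, in terms of Chebyshev polynomials of both kinds. It then estimates and sums the terms of this solution. A separate analysis of coupled error recurrences bounds the errors in all the coefficients. We know of no later simplification.

We show that these steps can be avoided. Since (1.1) concerns only large $k$, the coefficients may be replaced by their limits, and the difference counted as rounding error. The limiting recurrence splits into two first order recurrences, and a weighted sum of their norms satisfies a one-step inequality. For the same algorithm and the same model of arithmetic, this inequality gives (1.1) with $2+4K_1$ in place of $4(1+4K_1)$ and $150+6K_1+6K_2$ in place of $4(59+4K_1+4K_2)$, whenever the new denominator is positive. It also shows that the iterates are bounded, which the last step of the original proof takes for granted.

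Several ingredients are known. The limiting iteration is the second order Richardson method, or heavy ball method (Polyak (1964)). Its relation to the Chebyshev method is classical (Golub and Varga (1961)), and its rounding errors were studied by Golub (1962). Golub and Overton (1988) treat both methods with inexact inner solves. The splitting we use is the triangular form of a companion matrix. It is applied to the unperturbed heavy ball method by Hagedorn and Jarre (2022, Section 2.4), and by Merkulov and Oseledets (2023), who use its second coordinate as a Lyapunov function when the characteristic roots are conjugate. Rescaling a triangular form to obtain a contracting norm is a textbook device. Our contribution is the reduction of (1.1) to this setting, with a weight that keeps the amplification of errors below $2\kappa$ even when $a>\lambda_{\min}$.

Section 2 fixes the notation. Section 3 proves the one-step inequality. Section 4 shows that the computed coefficients end up within a few roundings of their limits. Section 5 combines the two facts. No result of the papers above is used.

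## 2. CHEBYSHEV METHOD AND ITS LIMIT

Let $A=A^*>0$ be a complex $n\times n$ matrix and let $\alpha=-A^{-1}g$. We use the Euclidean vector norm and the induced matrix norm. Throughout, $0<a\le b$ and $\|A\|\le b$. The Chebyshev method $T[a,b]$ has the form

$$(2.1)\qquad x_{k+1}=x_k+\{p_{k-1}(x_k-x_{k-1})-r_k\}/q_k,\qquad r_k=Ax_k+g,$$

with coefficients given in Section 4. Their limits in exact arithmetic are

$$p=\Big(\frac{\sqrt b-\sqrt a}{2}\Big)^2,\qquad q=\Big(\frac{\sqrt b+\sqrt a}{2}\Big)^2 .$$

Put

$$\mu=\min(a,\lambda_{\min}),\qquad \kappa=b/\mu,\qquad h=\sqrt{ab},\qquad \delta=\mu/h,$$

$$\sigma=\sqrt{b/a},\qquad \rho=\sqrt{p/q}=\frac{\sigma-1}{\sigma+1}.$$

From $\sqrt q-\sqrt p=\sqrt a$ and $\sqrt q+\sqrt p=\sqrt b$ we have

$$(2.2)\qquad q-p=h,\qquad p+q=\frac{a+b}2,\qquad q(1-\rho)^2=a,\qquad q(1+\rho)^2=b.$$

Since $\mu\le a$ and $\sigma\ge1$,

$$(2.3)\qquad 0<\delta\le 1/\sigma\le 1-\rho .$$

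Finally let $\Gamma=(1+\sigma)/\delta=(h+b)/\mu$. As $h\le b$ and $h+b\le a+b+2h=4q$,

$$(2.4)\qquad \Gamma\le2\kappa,\qquad \Gamma\, b/q\le4\kappa .$$

## 3. PERTURBED STATIONARY METHOD

With $p,q$ as coefficients in (2.1), and with a perturbation $\xi_k$ added, the errors $e_k=x_k-\alpha$ satisfy

$$(3.1)\qquad e_{k+1}=e_k+\rho^2(e_k-e_{k-1})-Ae_k/q+\xi_k .$$

We first factor this recurrence.

**Lemma 3.1**

There are matrices $Y,Z$ such that

$$Y+Z=(1+\rho^2)I-A/q,\qquad YZ=\rho^2I,\qquad \|Y\|\le\rho,\qquad \|Z\|\le1-\delta .\qquad ■$$

**Proof**

Define $Y$ and $Z$ to be diagonal in an orthonormal eigenbasis of $A$. For an eigenvalue $\lambda\in[\mu,b]$, take as their entries the roots $y,z$ of

$$t^2-st+\rho^2=0,\qquad s=1+\rho^2-\lambda/q,$$

ordered so that $|y|\le|z|$. The two identities hold, and $|y|\le\rho$ because $yz=\rho^2$. It remains to bound $|z|$.

If $\lambda\ge a$, then $|s|\le2\rho$ by (2.2). The roots are conjugate, and $|z|=\rho\le1-\delta$ by (2.3).

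If $\lambda<a$, then $s>2\rho$, so the roots are real, with $y\ge0$ and $z>0$. Since $(1-y)(1-z)=\lambda/q>0$ and $y\le\rho<1$, we have $z<1$. Hence $y=\rho^2/z\ge\rho^2$, and

$$1-z=\frac{\lambda}{q(1-y)}\ge\frac{\lambda}{q(1-\rho^2)}=\frac\lambda h\ge\delta .\qquad ■$$

**Theorem 3.1**

For any sequence of vectors $\{e_k\}$, define $\xi_k$ by (3.1) and put

$$w_k=e_k-Ze_{k-1},\qquad V_k=\|e_k\|+\sigma\|w_k\| .$$

Then

$$(3.2)\qquad V_{k+1}\le(1-\delta)V_k+\delta\,\Gamma\|\xi_k\|,$$

$$(3.3)\qquad \|e_k\|\le V_k,\qquad \rho^2\|e_k-e_{k-1}\|\le2V_k .\qquad ■$$

**Proof**

By Lemma 3.1, (3.1) reads $e_{k+1}=(Y+Z)e_k-YZe_{k-1}+\xi_k$, that is,

$$e_{k+1}=Ze_k+w_{k+1},\qquad w_{k+1}=Yw_k+\xi_k .$$

Using $(1+\sigma)\rho=\sigma-1$, we obtain

$$V_{k+1}\le(1-\delta)\|e_k\|+(1+\sigma)\|w_{k+1}\|\le(1-\delta)\|e_k\|+(\sigma-1)\|w_k\|+(1+\sigma)\|\xi_k\| .$$

This gives (3.2), because $\sigma-1\le(1-\delta)\sigma$ by (2.3) and $1+\sigma=\delta\Gamma$.

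Next, $\rho^2e_{k-1}=YZe_{k-1}=Y(e_k-w_k)$ has norm at most $V_k$. So do $e_k$ and $\rho^2e_k$, and (3.3) follows. ■

## 4. COMPUTED VALUES OF $p_k$ AND $q_k$

The coefficients are generated as in Woźniakowski (1975).

**Algorithm 4.1**

$$c=\frac{a+b}2,\qquad d=\Big(\frac{b-a}4\Big)^2,\qquad q=\frac{a+b+2\sqrt{ab}}4,\qquad p_{-1}=0,\qquad q_0=c,$$

$$p_0=\frac{2d}c,\qquad q_1=\frac{a+b}4+\frac{ab}{a+b},\qquad \gamma_1=\frac{2\sqrt{ab}}{a+b}\cdot\frac dq,$$

and for $k\ge1$,

$$p_k=d/q_k,\qquad \gamma_{k+1}=p_k\gamma_k/q,\qquad q_{k+1}=q-\gamma_{k+1}.$$

We also adopt his model of binary floating point arithmetic. The numbers $a,b$ are machine numbers. Each real arithmetic operation and each square root has relative error at most $\zeta$, scaling by 2 or 4 is exact, and there is no underflow or overflow. A tilde marks a computed value.

To count roundings we use Stewart's notation (see Higham (2002), Chapter 3). The symbol $\langle m\rangle$ stands for a number in $[(1-\zeta)^m,(1-\zeta)^{-m}]$, possibly a different one at each occurrence. A rounding contributes a factor $\langle1\rangle$, and the counts add in products and quotients. An exact sum of positive terms keeps the largest count, and an exact square root does not increase the count.

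If $K\ge0$ and $(K+m)\zeta\le1/5$, then

$$(4.1)\qquad (1+K\zeta)(1-\zeta)^{-m}\le\frac1{1-(K+m)\zeta}\le1+\tfrac54(K+m)\zeta .$$

In particular, $|\langle m\rangle-1|\le(1-\zeta)^{-m}-1\le\frac54m\zeta$ when $m\zeta\le1/5$.

**Theorem 4.1**

If $150\kappa\zeta\le1$, then every $\tilde q_k$ is positive, and for all sufficiently large $k$,

$$\tilde q_k=q\langle5\rangle,\qquad \tilde p_k=p\langle9\rangle .\qquad ■$$

**Proof**

Clearly $\tilde q_0>0$. In exact arithmetic, (2.2) gives $d=pq$, $\gamma_1=hp/(p+q)\le h/2$ and $(a+b)/4=p+h/2$. Counting roundings, and dropping the second term of $q_1$, we find

$$\tilde d=pq\langle3\rangle,\qquad \tilde q=q\langle3\rangle,\qquad \tilde\gamma_1=\gamma_1\langle12\rangle,\qquad \tilde q_1\ge(p+h/2)\langle2\rangle,$$

and for $k\ge1$,

$$(4.2)\qquad \tilde p_k=pq\langle4\rangle/\tilde q_k,\qquad \tilde\gamma_{k+1}=\tilde\gamma_k\,p\langle9\rangle/\tilde q_k,\qquad \tilde q_{k+1}=(\tilde q-\tilde\gamma_{k+1})\langle1\rangle .$$

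A factor $\langle m\rangle$ with $m\le12$ changes a number in $[0,b]$ by at most $15\zeta b\le\mu/10\le0.1h$. Therefore

$$(4.3)\qquad 0\le\tilde\gamma_k\le0.6h,\qquad \tilde q_k\ge p+0.2h$$

holds for $k=1$. If it holds for $k$, then (4.2) gives

$$0\le\tilde\gamma_{k+1}\le\frac{p+0.1h}{p+0.2h}\,\tilde\gamma_k,\qquad \tilde q_{k+1}\ge(q-0.1h-0.6h)-0.1h=p+0.2h .$$

Thus (4.3) holds for all $k\ge1$, and $\tilde\gamma_k\to0$. Once $\tilde\gamma_k\le\zeta\tilde q$, we have $\tilde q_k=\tilde q\langle2\rangle=q\langle5\rangle$, and then $\tilde p_k=p\langle9\rangle$ by (4.2). ■

## 5. NUMERICAL STABILITY OF THE CHEBYSHEV METHOD

From now on $x_k$ denotes the computed iterate.

**Algorithm 5.1**

Choose $x_0$ and set $x_{-1}=x_0$. For $k=0,1,\dots$, take $\tilde p_{k-1},\tilde q_k$ from Algorithm 4.1 and compute

$$\tilde r_k=fl(Ax_k+g),\qquad x_{k+1}=fl\big(x_k+(\tilde p_{k-1}(x_k-x_{k-1})-\tilde r_k)/\tilde q_k\big).$$

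**Theorem 5.1**

Let $A=A^*>0$, $0<a\le b$ and $\|A\|\le b$. Let $\{x_k\}$ be produced by Algorithm 5.1 in the arithmetic of Section 4. Suppose that for every $k$,

$$(5.1)\qquad \tilde r_k=(I+H_k)\big((A+E_k)x_k+g\big),\qquad \|E_k\|\le K_1\zeta\|A\|,\qquad \|H_k\|\le K_2\zeta .$$

Put $C=150+6K_1+6K_2$. If $C\kappa\zeta<1$, then for every $x_0$,

$$(5.2)\qquad \limsup_k\|x_k-\alpha\|\le\frac{(2+4K_1)\,\kappa\zeta\,\|\alpha\|}{1-C\kappa\zeta}.\qquad ■$$

Assumption (5.1) is the one made by Woźniakowski. Since $2+4K_1<4(1+4K_1)$ and $C<4(59+4K_1+4K_2)$, the theorem applies whenever the denominator of (1.1) is positive, and it then implies (1.1).

**Proof**

Take $k$ so large that Theorem 4.1 applies to $\tilde p_{k-1}$ and $\tilde q_k$. Then $\tilde p_{k-1}/\tilde q_k=\rho^2\langle14\rangle$ and $1/\tilde q_k=\langle5\rangle/q$.

The update of $x_k$ consists of five vector operations, each acting separately on real and imaginary parts. Each therefore multiplies its exact result by some $I+D$, with $D$ diagonal and $\|D\|\le\zeta$. The vector $x_k$ passes through the last operation, the difference $x_k-x_{k-1}$ through all five, and $\tilde r_k$ through the last three. With $e_k=x_k-\alpha$, (5.1) gives

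$$x_{k+1}=(I+D_k)x_k+(I+F_k)\rho^2(e_k-e_{k-1})-(I+G_k)(Ae_k+E_kx_k)/q .$$

Here $\|D_k\|\le\zeta$. The matrix $I+F_k$ is the product of $\langle14\rangle$ and five factors $I+D$. The matrix $I+G_k$ is the product of $\langle5\rangle$, three such factors, and $I+H_k$.

The hypothesis implies $(K_2+19)\zeta<1/5$. Hence (4.1) and the inequality $\|\prod(I+X_i)-I\|\le\prod(1+\|X_i\|)-1$ yield

$$\|F_k\|\le24\zeta,\qquad \|G_k\|\le\tfrac54(K_2+8)\zeta,\qquad \|I+G_k\|\le\theta:=\frac1{1-(K_2+8)\zeta}\le\tfrac54 .$$

The errors $e_k$ thus satisfy (3.1) with

$$\xi_k=D_kx_k+F_k\,\rho^2(e_k-e_{k-1})-G_kAe_k/q-(I+G_k)E_kx_k/q .$$

By (3.3), $\|x_k\|\le\|\alpha\|+V_k$. Estimating the four terms in order by (2.4) and (3.3), we get

$$\Gamma\|\xi_k\|\le\kappa\zeta\big\{2(\|\alpha\|+V_k)+96V_k+5(K_2+8)V_k+4\theta K_1(\|\alpha\|+V_k)\big\}\le u+\varepsilon V_k,$$

where

$$u=\theta(2+4K_1)\kappa\zeta\|\alpha\|,\qquad \varepsilon=(138+5K_1+5K_2)\kappa\zeta<1 .$$

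Now (3.2) becomes

$$(5.3)\qquad V_{k+1}\le\big(1-\delta(1-\varepsilon)\big)V_k+\delta u .$$

The coefficient of $V_k$ lies in $[0,1)$. So $\{V_k\}$ is bounded and $\limsup_kV_k\le u/(1-\varepsilon)$. Since $\|e_k\|\le V_k$ and

$$\frac{1-\varepsilon}{\theta}\ge1-\varepsilon-(K_2+8)\zeta\ge1-C\kappa\zeta,$$

this proves (5.2). ■

Numerical stability follows when $[a,b]$ is chosen so that $\kappa$ is comparable to the condition number of $A$.

**Corollary 5.1**

Under the assumptions of Theorem 5.1, suppose that $\kappa\le M:=L\|A\|\,\|A^{-1}\|$ and $CM\zeta\le1/2$. Then

$$\limsup_k\|x_k-\alpha\|\le(2+4K_1)L\,\zeta\,\|A\|\,\|A^{-1}\|\,\|\alpha\|\,(1+2CM\zeta).$$

In particular, the method is numerically stable if $L$, $K_1$ and $K_2$ depend only on $n$. ■

**Proof**

The right side of (5.2) increases with $\kappa$, and $1/(1-t)\le1+2t$ for $0\le t\le1/2$. ■

This contains Corollary 5.1 of Woźniakowski (1975), whose leading constant is stated as $4(1+K_1)L$.

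**Remark**

The proof of Theorem 5.1 uses Algorithm 4.1 only through the conclusion of Theorem 4.1. It therefore covers any other way of generating coefficients with that property, including the second order Richardson method with coefficients $p\langle9\rangle$ and $q\langle5\rangle$. Like (1.1), the estimate (5.2) is asymptotic in $k$. The bounds for the early iterates and coefficients, which the original proof obtains along the way, are not needed and are not recovered here. ■
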